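# Output Alignment Limits Gauge Control of Feature Specialization in ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network can store a feature in one neuron or spread it over many, and the loss does not distinguish the two. Wang (2026) showed that, with a scalar output, a function-preserving rescaling of the initial weights can decide the outcome: one favored neuron rapidly acquires the feature and its duplicates are pruned. We determine how far this result extends when neurons have several outgoing weights. Two outputs suffice to make it fail at every large imbalance. The final coefficient of the favored neuron has limiting norm $\min\{1,e^{\rho J(\phi)}\cos\alpha\}$, where $\alpha$ and $\phi$ are initial output and input angles, $\rho$ is a ratio of imbalances, and $J$ is explicit. The other neurons are pruned when the second term exceeds one, and they learn the feature when it is below one. For random directions with $n$ outputs and positive initial output correlation, the favored neuron keeps a coefficient of order $n^{-1/2}$, so the assignment is essentially reversed. These results hold for gradient flow and small-step gradient descent. We also prove a lower bound on learning time that holds for every rescaling and rules out the unbounded acceleration available with a scalar output.

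## 1 Introduction

Neural networks usually contain more neurons than their task requires. The same predictor can then be represented by a few specialized neurons or by many that share the work. Which representation training reaches matters both for pruning and for interpreting individual neurons.

ReLU homogeneity offers a way to influence this choice. Scaling a neuron's outgoing weights up and its incoming weights down leaves its function unchanged but alters its gradient dynamics. A choice of these scales is called a gauge. Kunin et al. (2024) showed that it can accelerate feature learning, and Wang (2026) turned this effect into a selection theorem. Among $m$ duplicate students of one ReLU teacher, give one student the imbalance $+D$ and all others $-D$. For large $D$, the favored student learns the feature on a time scale $1/D$, and every other coefficient tends to zero.

That theorem concerns a scalar output, whereas hidden neurons in classifiers and deep networks have a vector of outgoing weights. Wang's Proposition A.3 observes that a rescaling which speeds up the incoming direction slows down the outgoing one. With one output this costs nothing, since there is no outgoing direction to learn. With two or more, the favored student quickly learns what to detect but slowly learns where to send it. Its competitors have the opposite abilities. We ask how much of the selection theorem survives this competition.

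Our main result gives the exact answer at large imbalance. Let $\alpha<\pi/2$ and $\phi$ be the initial output and input angles to the teacher, and put $\Gamma=e^{(m-1)J(\phi)}\cos\alpha$, with $J$ defined in (2). If $\Gamma>1$, the favored student acquires the whole feature and the others are pruned. If $\Gamma<1$, every student specializes, and the norm of the favored coefficient approaches $\Gamma$ as $D$ grows. Increasing $D$ therefore cannot restore selection. Moreover, every $\alpha>0$ changes the learning time from order $1/D$ to order $D$.

The proof separates the weights into a fast group and a slow group. Once the fast weights have equilibrated, the loss is the product of an output error and an input error. The favored student reduces the first factor and its competitors reduce the second. A conserved quantity of this slow motion determines which factor vanishes. The main difficulty arises in the sharing regime, where the input directions merge and the fast equilibrium degenerates. We prove a stability inequality that remains valid through this degeneration.

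The analysis also covers nonduplicate initializations and several favored students with orthogonal outputs. A separate argument bounds the learning time from below for arbitrary widths and arbitrary gauges.

## 2 Related work

**Scale and specialization.** Wang (2026) is the closest work. We use its scale assignment, its linearly scaled coordinates, and its fast limiting system. Its Theorem B.6 proves convergence of that system from duplicates with $\phi\le\pi/3$, using a region in which both coefficients lie between zero and the teacher coefficient. Our initial states need not lie in that region, so we give a different proof that applies to all coefficients and all $\phi\in(0,\pi)$. Kunin et al. (2024) and Dominé et al. (2025) analyze imbalance in linear networks with several outputs, where its effect depends on the architecture and can delay feature learning. Our question is which nonlinear neurons finally carry a feature.

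**Teacher–student networks.** Tsikouras et al. (2026) derive an initialization-dependent allocation among ReLU neurons for a scalar linear teacher at small initialization. Zhou et al. (2021) and Xu and Du (2023) study overparameterized students by bounding the inner product of the gradient with the displacement from a minimizer. Lemma C.1 is an inequality of this kind for a moving minimizer.

**Separated time scales.** Reduction to a slow flow is classical (Tikhonov, 1952). Marion and Berthier (2023) and Berthier et al. (2023) apply it to networks whose layers have different learning rates. Boursier and Flammarion (2026) study one fast neuron beside frozen, already correct features with a scalar output. In our setting each layer contains both fast and slow weights. The final convergence step uses the finite-length argument of Łojasiewicz, whose version for descent methods is due to Absil et al. (2005).

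## 3 Theory

We first state the assignment law for duplicate students and explain its mechanism. We then remove the duplicate assumption and give the lower bound for arbitrary gauges.

**Notation.** The input is $x\sim\mathcal N(0,I_d)$ with $d\ge2$, and the output dimension is $n\ge1$. We write $\sigma_w(x)=\max\{w^\top x,0\}$. Norms and inner products are Euclidean for parameters and Gaussian $L^2$ for functions. A superscript $\infty$ denotes a limit in training time.

### 3.1 Coefficient vectors, directions, and imbalance

For unit vectors $u\in\mathbb R^d$ and $v\in\mathbb R^n$, consider

$$
f_\Theta=\sum_i a_i\sigma_{w_i},\qquad f_\star=v\sigma_u,\qquad \mathcal L(\Theta)=\tfrac12\|f_\Theta-f_\star\|^2, \tag{1}
$$

where $a_i\in\mathbb R^n$ and $w_i\in\mathbb R^d\setminus\{0\}$. The coefficient vector, direction, and imbalance of student $i$ are

$$
c_i=\|w_i\|a_i,\qquad s_i=w_i/\|w_i\|,\qquad \delta_i=\|a_i\|^2-\|w_i\|^2 .
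$$

The student computes $c_i\sigma_{s_i}$, and a change of gauge alters only $\delta_i$. We train by gradient flow $\dot\Theta=-\nabla\mathcal L$ or by gradient descent with step size $h/D$. For gradient descent, time is the sum of the step sizes.

Unit directions at angle $\gamma$ have ReLU correlation $g(\gamma)$ (Cho and Saul, 2009), where

$$
g(\gamma)=\frac{\sin\gamma+(\pi-\gamma)\cos\gamma}{2\pi},\qquad \omega(\gamma)=-g'(\gamma)=\frac{(\pi-\gamma)\sin\gamma}{2\pi}.
$$

Define

$$
F(\gamma)=\tfrac14-g(\gamma)^2,\qquad J(\phi)=\int_0^\phi\frac{F(\gamma)}{g(\gamma)\omega(\gamma)}\,d\gamma . \tag{2}
$$

The integrand is positive on $(0,\pi)$ and asymptotic to $\gamma$ at zero. Thus $J$ is finite and strictly increasing on $[0,\pi)$.

### 3.2 The limiting assignment among duplicate neurons

Fix $m\ge2$ and unit vectors $b_0\in\mathbb R^n$ and $s_0\in\mathbb R^d$ with

$$
\alpha=\angle(b_0,v)\in[0,\pi/2),\qquad \phi=\angle(s_0,u)\in(0,\pi).
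$$

Initialize every student at $c_i=b_0/m$ and $s_i=s_0$. Set $\delta_1=D$ and $\delta_j=-D$ for $j\ge2$. Let $T_\ell$ be the first time at which the loss is at most $\ell$.

**Theorem 3.1.** *Let $\Gamma=e^{(m-1)J(\phi)}\cos\alpha$. There are $D_0,h_0>0$ such that, for all $D\ge D_0$, gradient flow and gradient descent with $0<h\le h_0$ converge to a point of zero loss with $s_1^\infty=u$. Uniformly in $h$,*

$$
\lim_{D\to\infty}\|c_1^\infty\|=\min\{1,\Gamma\},\qquad
\lim_{D\to\infty}\Big\|\sum_{j\ge2}c_j^\infty\Big\|=\sqrt{1-\min\{1,\Gamma\}^2}. \tag{3}
$$

1. *If $\Gamma>1$, then $c_1^\infty=v$ and $c_j^\infty=0$ for all $j\ge2$ and $D\ge D_0$.*
2. *If $\Gamma<1$, then $s_j^\infty=u$ and $c_j^\infty\ne0$ for all $j$ and $D\ge D_0$.*
3. *If $\alpha=0$, then $T_\ell=O(1/D)$ for each $\ell>0$. If $\alpha>0$ and $0<\ell<F(\phi)\sin^2\alpha$, then $T_\ell/D$ has a finite positive limit as $D\to\infty$.*

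A scalar output has $\alpha=0$ and hence $\Gamma>1$. This recovers the limiting assignment in Theorems 3.3 and 3.5 of Wang (2026). For $n\ge2$, the boundary of that conclusion is the curve $\cos\alpha=e^{-(m-1)J(\phi)}$. Every width and input angle admits an acute output angle at which selection fails. Conversely, since $J(0)=0$, every positive output angle causes failure for some $\phi\in(0,\pi/3]$.

#### 3.2.1 Why the initial advantage can be lost

The $m-1$ competitors act as one student with imbalance $-\rho D$, where $\rho=m-1$. On the time scale $1/D$, only the favored input vector and the competing output vector move appreciably. The favored student fits the component of $v$ along its own output direction. The competitors fit the orthogonal component as well as their frozen input direction allows.

Let $\beta$ be the current output angle of the favored student and $\psi$ the current input angle of the competitors. The remaining loss is $F(\psi)\sin^2\beta$. In the slow time $\bar t=t/D$, the angles obey

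$$
\frac{d\beta}{d\bar t}=-2F(\psi)\sin\beta\cos\beta,\qquad
\frac{d\psi}{d\bar t}=-\frac2\rho\,g(\psi)\omega(\psi)\sin^2\beta . \tag{4}
$$

The magnitude $D$ has disappeared, because increasing it slows both angles equally. System (4) conserves

$$
e^{\rho J(\psi)}\cos\beta . \tag{5}
$$

If this quantity exceeds one, then $\beta$ tends to zero while $\psi$ stays positive, and the competitors have nothing left to fit. If it is below one, then $\psi$ tends to zero while $\beta$ stays positive. The competitors then remove the residual that was rotating the favored output, and their share becomes permanent.

### 3.3 Nonduplicate initialization and several favored students

Consider students $0,1,\dots,k$ with $\delta_0=-\rho D$ and $\delta_1=\dots=\delta_k=D$, for fixed $\rho>0$. Assume the following at initialization.

- The coefficient $c_0$ is arbitrary, and $\phi=\angle(s_0,u)\in(0,\pi)$.
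- The coefficients $c_1,\dots,c_k$ are nonzero and mutually orthogonal, with $\lambda_i^0:=v^\top c_i/\|c_i\|>0$.
- Each of $s_1,\dots,s_k$ either equals $s_0$ or lies outside the half-plane $\mathcal H=\{t s_0-t'u:t\in\mathbb R,\ t'\ge0\}$.

For $d\ge3$, the last condition excludes only a null set. Let $\alpha$ be the angle between $v$ and the span of $c_1,\dots,c_k$, so that $\cos\alpha=\|\lambda^0\|$.

**Theorem 3.2.** *Let $\Gamma=e^{\rho J(\phi)}\cos\alpha$. There are $D_0,h_0>0$ such that, for all $D\ge D_0$, gradient flow and gradient descent with $0<h\le h_0$ converge to a point of zero loss with $s_1^\infty=\dots=s_k^\infty=u$. Uniformly in $h$,*

$$
\lim_{D\to\infty}\|c_i^\infty\|=\frac{\lambda_i^0}{\cos\alpha}\min\{1,\Gamma\}\quad(i\ge1),\qquad
\lim_{D\to\infty}\|c_0^\infty\|=\sqrt{1-\min\{1,\Gamma\}^2}.
$$

*If $\Gamma>1$, then $c_0^\infty=0$ for all $D\ge D_0$. If $\Gamma<1$, then $s_0^\infty=u$ and $c_0^\infty\neq0$ for all $D\ge D_0$. Part 3 of Theorem 3.1 holds unchanged.*

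The limit does not depend on the initial coefficient magnitudes or on the favored input directions. In particular, a favored student can start exactly at $u$ and still lose most of the feature. With many outputs, such a loss is typical.

**Corollary 3.3.** *Let $k=1$ and $d\ge3$. Draw $s_0$, $s_1$, and $c_1/\|c_1\|$ independently and uniformly from their spheres, conditioned on $v^\top c_1>0$. Put $q=\lim_{D\to\infty}\|c_1^\infty\|$. For fixed $\rho$, as $n,d\to\infty$,*

$$
\sqrt n\,q\ \Longrightarrow\ e^{\rho J(\pi/2)}|Z|,\qquad Z\sim\mathcal N(0,1).
$$

*If instead $\rho=A\log n$ with $A>0$, the probability that student $0$ is pruned for all large $D$ tends to one when $2AJ(\pi/2)>1$ and to zero when $2AJ(\pi/2)<1$.*

Thus selection requires a ratio of imbalances that grows logarithmically with the number of outputs.

### 3.4 A lower bound on learning time for every gauge

One might hope to recover rapid specialization with a different scale assignment. Consider a network of any width and any initialization. For a set $I$ of students, write $f_I=\sum_{i\in I}a_i\sigma_{w_i}$ and

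$$
\Delta_I=\operatorname{dist}\big(v,\operatorname{span}\{c_i(0)\}_{i\in I}\big)\cdot
\operatorname{dist}\big(\sigma_u,\operatorname{span}\{\sigma_{s_i(0)}\}_{i\in I}\big).
$$

Both $\Delta_I$ and the initial loss $\mathcal L_0$ are independent of the gauge.

**Theorem 3.4.** *Along gradient flow, for every gauge and every set $I$,*

$$
\|f_I(t)-f_\star\|\ge\Delta_I-\tfrac12t\,\mathcal L_0 . \tag{6}
$$

*Suppose further that the initial coefficients and directions of $m$ students are fixed, and that $u$ and $v$ are uniformly random. With probability at least $1-2(\sqrt3\,m)^k(2/3)^{\min\{n,d\}/2}$, the following holds for all gauges and all $I$ with $|I|\le k$:*

$$
\|f_I(t)-f_\star\|\le0.1\quad\Longrightarrow\quad t\ge0.4/\mathcal L_0 .
$$

For duplicates, $\Delta_I=\sqrt{2F(\phi)}\sin\alpha$ for every nonempty $I$. Together with Theorem 3.1, this shows that for acute $\alpha$, rescaling can make learning arbitrarily fast if and only if $\alpha=0$. For a random teacher, arbitrarily fast learning must involve $\Omega(\min\{n,d\}/\log m)$ students, even if the gauge is chosen with knowledge of the teacher. Theorem 3.2 with $k=n$ gives initializations for which $n$ students suffice.

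## 4 Examples

For $0<\gamma\le\pi/3$, we have $g(\gamma)\ge\frac12\cos\gamma$ and $\omega(\gamma)\ge\frac13\sin\gamma$. The integrand in (2) is therefore at most $\frac32\tan\gamma$. Throughout Wang's angle range, selection fails at all large $D$ whenever

$$
0<\cos\alpha<(\cos\phi)^{3(m-1)/2}.
$$

In particular, $m=n=d=2$ with $\phi=\pi/4$ and $\alpha=\pi/3$ is a counterexample. The same angles give sharing at every even width if half the students receive each sign of imbalance, since then $\rho=1$.

The table evaluates (3) at $\phi=\pi/4$, using the quadrature value $J(\pi/4)\approx0.366$. No proof depends on these numbers.

| $m$ | $\alpha$ | Favored coefficient norm | Total competing coefficient norm |
|---|---|---|---|
| 2 | $30^\circ$ | 1 | 0 |
| 2 | $60^\circ$ | 0.72 | 0.69 |
| 2 | $85^\circ$ | 0.13 | 0.99 |
| 8 | $85^\circ$ | 1 | 0 |
| 8 | $89^\circ$ | 0.23 | 0.97 |

## 5 Conclusion

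With vector outputs, opposite large imbalances prune the competing neurons only on one side of an explicit boundary. On the other side the feature is shared in computable proportions, and the favored neuron can receive an arbitrarily small part. For duplicates with a misaligned output, no gauge recovers the unbounded acceleration of the scalar model.

Our assignment law assumes Gaussian inputs, acute output angles, and identical negatively imbalanced students. It does not quantify $D_0$. On the boundary $\Gamma=1$, it gives the limit (3) but does not decide whether pruning is exact at finite $D$.

# Appendices

Appendix A decomposes the loss and solves the slow flow. Appendix B proves convergence of the fast flow. Appendix C combines the two at finite imbalance, and Appendix D proves the lower bound. The positive constants $c,C$ may change from line to line and never depend on $D$ or $h$.

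We write $\hat z=z/\|z\|$, and extend $g$ evenly and $\omega$ oddly to $[-\pi,\pi]$. For a unit vector $s$ and $\gamma=\angle(z,s)$, we use the standard formulas (Tian, 2017)

$$
K(z,s):=\langle\sigma_z,\sigma_s\rangle=\|z\|g(\gamma),\qquad
\nabla_zK(z,s)=\frac{(\pi-\gamma)s+\sin\gamma\,\hat z}{2\pi}.
$$

They show that the gradient of the loss is locally Lipschitz wherever all input vectors are nonzero. We also use that the Gaussian mean of a positively 2-homogeneous function on a plane is $1/\pi$ times its integral over the unit circle.

## A Scaled coordinates and the slow flow

### A.1 Exact decomposition of the loss

We work in the setting of Theorem 3.2. Set

$$
b_i=a_i/\sqrt D,\quad z_i=\sqrt D\,w_i\quad(1\le i\le k),\qquad p=\sqrt D\,a_0,\quad w=w_0/\sqrt D .
$$

Let $B$ have columns $b_1,\dots,b_k$, and put $X=(z_1,\dots,z_k,p)$ and $Y=(B,w)$. The loss becomes

$$
E(X,Y)=\tfrac12\Big\|\sum_{i=1}^kb_i\sigma_{z_i}+p\sigma_w-v\sigma_u\Big\|^2 .
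$$

With $\tau=Dt$ and $\varepsilon=D^{-2}$, gradient flow is exactly

$$
X'=-\nabla_XE,\qquad Y'=-\varepsilon\nabla_YE, \tag{A.1}
$$

where primes denote $\tau$ derivatives. Gradient descent is the Euler scheme for (A.1) with step $h$.

The identity $\|a_i\|^2+\|w_i\|^2=(\delta_i^2+4\|c_i\|^2)^{1/2}$ shows that the initial point is within $O(\varepsilon)$ of the point $(X_0,Y_0)$ given by

$$
b_i=c_i/\|c_i\|,\qquad z_i=\|c_i\|s_i,\qquad p=c_0/\sqrt\rho,\qquad w=\sqrt\rho\,s_0 .
$$

For $B$ of full column rank and $w\ne0$, define

$$
\lambda=(B^\top B)^{-1}B^\top v,\qquad v_\perp=v-B\lambda,\qquad \psi=\angle(w,u).
$$

Let $\Omega$ be the open set of such $Y$ with $\psi<\pi$ and all $\lambda_i>0$. On $\Omega$, define the $C^1$ map

$$
X^*(Y)=(\lambda_1u,\dots,\lambda_ku,p^*),\qquad p^*=2K(w,u)v_\perp/\|w\|^2 .
$$

Write $p-p^*=BP+\nu$ with $P\in\mathbb R^k$ and $B^\top\nu=0$. Let $R$ be the vector of functions $R_i=\sigma_{z_i}+P_i\sigma_w-\lambda_i\sigma_u$.

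**Lemma A.1.** *For $Y\in\Omega$,*

$$
E(X,Y)=E^*(Y)+\tfrac12\|BR\|^2+\tfrac14\|w\|^2\|\nu\|^2,\qquad E^*(Y):=F(\psi)\|v_\perp\|^2 . \tag{A.2}
$$

*Moreover, $\nabla E^*(Y)=\nabla_YE(X^*(Y),Y)$, and this gradient is locally Lipschitz.*

*Proof.* The residual equals

$$
BR+\nu\sigma_w+v_\perp\big(2g(\psi)\sigma_{\hat w}-\sigma_u\big).
$$

The first term is pointwise orthogonal to the other two. Those two are orthogonal in $L^2$, because $2g(\psi)\sigma_{\hat w}$ is the projection of $\sigma_u$ onto the span of $\sigma_w$. The squared error of that projection is $\frac12-2g(\psi)^2=2F(\psi)$, which gives (A.2). Hence $X^*(Y)$ minimizes $E(\cdot,Y)$ with value $E^*(Y)$. The $X$-gradient vanishes there, and the chain rule gives the last assertion. ∎

### A.2 The conserved quantity

**Lemma A.2.** *The solution $Y^\circ$ of $dY/d\bar t=-\nabla E^*(Y)$ from $Y_0$ exists for all $\bar t\ge0$, has $\psi>0$ at all finite times, and converges to a point $\bar Y\in\Omega$. At $\bar Y$, the columns of $B$ are orthonormal, $E^*=0$, and*

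$$
\lambda=\frac{\min\{1,\Gamma\}}{\cos\alpha}\lambda^0,\qquad \rho J(\psi)=\max\{0,\log\Gamma\}. \tag{A.3}
$$

*If $\alpha>0$, then $E^*(Y^\circ)$ decreases strictly from $F(\phi)\sin^2\alpha$ to zero.*

*Proof.* If $\alpha=0$, then $v_\perp=0$, the solution is constant, and (A.3) holds. Assume $\alpha>0$.

Since $\langle2g(\psi)\sigma_{\hat w}-\sigma_u,\sigma_u\rangle=-2F(\psi)$, Lemma A.1 gives

$$
dB/d\bar t=2F(\psi)\,v_\perp\lambda^\top .
$$

Because $B^\top v_\perp=0$, the identity $B^\top B=I$ is preserved. Thus $\lambda=B^\top v$ and

$$
d\lambda/d\bar t=2F(\psi)\|v_\perp\|^2\lambda .
$$

The vector $\lambda$ therefore keeps its direction and does not shrink. Writing $\|\lambda\|=\cos\beta$ and $\|v_\perp\|=\sin\beta$ gives the first equation in (4). The function $E^*$ depends on $w$ only through $\psi$. Hence $\|w\|^2=\rho$ is preserved and $w$ rotates toward $u$ in a fixed plane. Since $F'=2g\omega$, the second equation in (4) follows.

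Each angle decreases at a rate at most a constant times its value, so both remain positive at finite times. The trajectory stays in a compact subset of $\Omega$. It converges, since $\|dB/d\bar t\|=|d\beta/d\bar t|$ and both angles are monotone. The limiting angles form an equilibrium of (4), so at least one of them is zero. Finally,

$$
\frac{d}{d\bar t}\log\cos\beta=2F(\psi)\sin^2\beta=-\rho\frac{d}{d\bar t}J(\psi).
$$

Thus (5) equals $\Gamma$ at all times and in the limit, which gives (A.3). Strict decrease of $E^*$ follows from strict decrease of both angles. ∎

## B Global convergence of the fast flow

Freeze $Y=Y_0$ and write $s=s_0$. Since $B$ has orthonormal columns, (A.2) splits the flow of $X$ into $\nu'=-\rho\nu/2$ and $k$ independent systems. In the variables $z=z_i/\lambda_i^0$ and $P=\sqrt\rho\,P_i/\lambda_i^0$, each system is

$$
z'=-\tfrac12z-P\nabla_zK(z,s)+\nabla_zK(z,u),\qquad
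P'=-\rho\big(\tfrac12P+K(z,s)-g(\phi)\big). \tag{B.1}
$$

This is a gradient flow, in a constant metric, of $\frac12\|R\|^2$ with $R=\sigma_z+P\sigma_s-\sigma_u$. The value $P(0)$ is arbitrary, and $z(0)$ is either a positive multiple of $s$ or outside $\mathcal H$.

Put $r=\|z\|$, $\gamma=\angle(z,s)$, $\theta=\angle(z,u)$, and $z_\perp=z-(s^\top z)s$. Define the unit vector $e\perp s$ by $u=\cos\phi\,s+\sin\phi\,e$, and let $\chi=\angle(z_\perp,e)$. We exclude in turn collapse to $z=0$, escape to infinity, and spurious stationary points.

### B.1 A barrier at the origin

We use a function of $z$ whose derivative does not involve $P$.

**Lemma B.1.** *The solution of (B.1) exists for all time, and $\inf_\tau r>0$. At positive times $z_\perp\ne0$ and $\chi<\pi$, and $\chi'\le-c\sin\chi/\|z_\perp\|$.*

*Proof.* While $z\ne0$,

$$
z_\perp'=A_0z_\perp+A_1e,\qquad A_0=-\frac12+\frac{\sin\theta-P\sin\gamma}{2\pi r},\qquad A_1=\frac{(\pi-\theta)\sin\phi}{2\pi}\ge0 .
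$$

Thus $z_\perp(\tau)$ is a positive multiple of $z_\perp(0)$ plus a nonnegative multiple of $e$. If $z(0)$ is a positive multiple of $s$, then $A_1(0)>0$, so $z_\perp$ immediately becomes a positive multiple of $e$. After a shift of time we may therefore assume $z(0)\notin\mathcal H$. Then $z_\perp$ never vanishes, and

$$
\chi'=-A_1\sin\chi/\|z_\perp\|,\qquad \chi\le\chi_0:=\chi(0)<\pi .
$$

Since $\cos\theta=\cos\gamma\cos\phi+\sin\gamma\sin\phi\cos\chi$, the value $\theta=\pi$ requires $\chi=\pi$. Hence $A_1\ge c$ on the rectangle $(\gamma,\chi)\in[0,\pi]\times[0,\chi_0]$.

Define

$$
N(z)=\frac{\|z_\perp\|}{\pi-\gamma}=r\kappa(\gamma),\qquad
\kappa(\gamma)=\frac{\sin\gamma}{\pi-\gamma}\le1,\qquad
\kappa_1(\gamma)=\frac{\pi-\gamma+\sin\gamma\cos\gamma}{(\pi-\gamma)^2}.
$$

Differentiation gives $\nabla N=-\kappa^2s+\kappa_1z_\perp/\|z_\perp\|$ and $\hat z^\top\nabla N=\kappa$. It follows that $\nabla N$ is orthogonal to $\nabla_zK(z,s)$. Therefore $N'=-N/2+\Phi(\gamma,\chi)$, where

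$$
\Phi=\langle\nabla N,\nabla_zK(z,u)\rangle
=\frac{(\pi-\theta)(\kappa_1\sin\phi\cos\chi-\kappa^2\cos\phi)+\kappa\sin\theta}{2\pi}.
$$

With $\kappa(\pi)=1$ and $\kappa_1(\pi)=0$, this function is continuous on the closed rectangle.

We claim that $\Phi(\gamma,0)>0$ on $[0,\pi]$. The endpoint values are $\omega(\phi)/\pi$ and $g(\pi-\phi)$, both positive. In the interior, $K(z,u)=rg(\gamma-\phi)$ and $d\kappa/d\gamma=\kappa g/\omega$. Computing the inner product in polar coordinates gives

$$
\Phi(\gamma,0)=\frac{\kappa(\gamma)g(\gamma)g(\gamma-\phi)}{\omega(\gamma)}
\left[\frac{\omega(\gamma)}{g(\gamma)}-\frac{\omega(\gamma-\phi)}{g(\gamma-\phi)}\right].
$$

The odd function $\omega/g$ is strictly increasing on $(-\pi,\pi)$, because its derivative at $t\in[0,\pi)$ is $((\pi-t)^2-\sin^2t)/(2\pi g(t))^2>0$. This proves the claim.

By continuity, $\Phi\ge c$ for small $\chi$. On the rest of the rectangle, $A_1\sin\chi\ge c$. We can therefore choose $M>0$ with $\Phi+MA_1\sin\chi/\pi\ge c$ everywhere on it. For $\widetilde N=Ne^{-M\chi}$,

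$$
\widetilde N'=-\tfrac12\widetilde N+e^{-M\chi}\Big(\Phi+\frac{MA_1\sin\chi}{\pi-\gamma}\Big)\ge-\tfrac12\widetilde N+c .
$$

Thus $r\ge\widetilde N\ge\min\{\widetilde N(0),2c\}>0$. The vector field in (B.1) grows at most linearly, so the solution is global. ∎

### B.2 Boundedness

A bound on the loss does not bound the state, because two large contributions can cancel. To exclude this, we use an off-diagonal entry of the imbalance matrix that is conserved in linear networks (Du et al., 2018). For ReLU it is nonincreasing whenever the cancellation is large.

**Lemma B.2.** *The solution of (B.1) is bounded.*

*Proof.* Let $\Lambda=s^\top z-P/\rho$. From (B.1),

$$
\Lambda'=r\,\frac{\sin\gamma-\gamma\cos\gamma}{2\pi}+P\,\frac{\gamma-\sin\gamma\cos\gamma}{2\pi}
+\mathbb E\big[\sigma_u(\mathbf 1_{\{z^\top x>0\}}s^\top x-\sigma_s)\big].
$$

The last term is nonpositive. As $\gamma\to0$, the two fractions are asymptotic to $\gamma^3/(6\pi)$ and $\gamma^3/(3\pi)$.

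The loss decreases, so $\|\sigma_z+P\sigma_s\|^2\le C$. Equivalently,

$$
\tfrac12\big(P/r+2g(\gamma)\big)^2+2F(\gamma)\le C/r^2 .
$$

Thus $|P|\le r+C$, and large $r$ forces $\gamma$ to be near zero and $P/r$ to be near $-1$. There is consequently an $r_1$ such that $r\ge r_1$ implies both $\Lambda'\le0$ and $\Lambda\ge r/2$. When $r\le r_1$, we have $\Lambda\le C$. Hence $\Lambda\le\max\{C,\Lambda(0)\}$ at all times, which bounds $r$ and then $P$. ∎

### B.3 Stationary points

The next argument counts sign changes, as in classical Chebyshev approximation.

**Lemma B.3.** *The only stationary point of (B.1) with $z=r(\cos\gamma\,s+\sin\gamma\,e)$, $r>0$, and $0\le\gamma\le\pi$ is $(z,P)=(u,0)$.*

*Proof.* Put $\vartheta=\gamma-\phi$. Stationarity in the angle gives

$$
P\omega(\gamma)=\omega(\vartheta). \tag{B.2}
$$

This excludes $\gamma\in\{0,\pi\}$. If $\gamma=\phi$, then $P=0$, and radial stationarity gives $r=1$. Suppose that $\gamma\ne\phi$.

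All functions involved depend only on the plane of $s$ and $u$. In this plane choose a unit vector $o\perp z$ such that $s=\cos\gamma\,\hat z+\sin\gamma\,o$ and $u=\cos\vartheta\,\hat z+\sin\vartheta\,o$. The rays in $\{z^\top x>0\}$ are parameterized by $x=\hat z+to$, where

$$
R(t)=r+P[\cos\gamma+t\sin\gamma]_+-[\cos\vartheta+t\sin\vartheta]_+ .
$$

Stationarity makes $R$ orthogonal to $\sigma_s$ and to $\mathbf 1_{\{z^\top x>0\}}y^\top x$ for every $y$. In particular, $R(t)$ is orthogonal to all affine functions of $t$ under a positive weight. It is not identically zero, since it has a kink at $t=-\cot\vartheta$. It must therefore change sign at least twice.

If $\gamma<\phi$, then $P<0$ by (B.2). The function $R(t)$ is concave, so it has exactly two zeros and signs $-,+,-$. On $\{z^\top x<0\}$ we have $R=P\sigma_s-\sigma_u\le0$, with strict inequality where $s^\top x>0$.

If $\gamma>\phi$, then $P>0$ and $0<\vartheta<\gamma$. The function $R(t)$ equals $r$ for $t\le-\cot\vartheta$ and is convex afterward. It therefore has exactly two zeros and signs $+,-,+$. On the opposite line $x=-\hat z+to$,

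$$
R=P\sin\gamma\,[t-\cot\gamma]_+-\sin\vartheta\,[t-\cot\vartheta]_+ .
$$

Here $\cot\gamma<\cot\vartheta$, and (B.2) gives $P\sin\gamma>\sin\vartheta$. So $R\ge0$ on $\{z^\top x<0\}$, with strict inequality where $s^\top x>0$.

In both cases, $PR$ is negative on the sector between the two zeros and nonnegative elsewhere. Choose $y$ so that $y^\top x=\sigma_s(x)$ on the two boundary rays of this sector, and set $V=\sigma_s-\mathbf 1_{\{z^\top x>0\}}y^\top x$. By convexity of $\sigma_s$, the function $V$ is nonpositive on the sector and nonnegative elsewhere. Thus $PRV\ge0$, with strict inequality on the nonempty wedge $\{z^\top x<0<s^\top x\}$. This contradicts $\langle R,V\rangle=0$. ∎

**Proposition B.4.** *The solution of $X'=-\nabla_XE(X,Y_0)$ from $X_0$ stays in a compact set on which every $z_i\neq0$, and it converges to $X^*(Y_0)$.*

*Proof.* Lemmas B.1 and B.2 give compactness for each system (B.1). They also give $\chi'\le-c\sin\chi$, so $\chi\to0$. Every limit point of a gradient trajectory in such a compact set is stationary, and Lemma B.3 identifies it as $(u,0)$. Finally, $\nu\to0$. ∎

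## C Finite imbalance and gradient descent

### C.1 Stability when the input directions merge

Fix a compact set $\mathcal C\subset\Omega$ whose interior contains the closure of the slow trajectory. Write $\xi=X-X^*(Y)$. The coercivity of the fast problem vanishes as $\psi\to0$, but the first inequality below holds on a neighborhood of fixed radius.

**Lemma C.1.** *There is $r_0>0$ such that, on $\mathcal T=\{(X,Y):Y\in\mathcal C,\ \|\xi\|\le r_0\}$, every $z_i$ is nonzero and*

$$
\langle\nabla_XE,\xi\rangle\ge E-E^*\ge c\,\psi^3\|\xi\|^2,\qquad \|\nabla_XE\|^2\le C(E-E^*). \tag{C.1}
$$

*Moreover, $\angle(z_i,u)^3\le C(E-E^*)$ on $\mathcal T$.*

*Proof.* On $\mathcal C$, the numbers $\lambda_i$, the norm $\|w\|$, and the singular values of $B$ are bounded above and away from zero. Hence $|P_i|+\|R_i\|\le C\|\xi\|$. Take $r_0$ small enough that $u^\top z_i\ge\lambda_i/2$ and $|P_i|\|w\|\le\lambda_i$.

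Let $\zeta_i=z_i+P_iw-\lambda_iu$. The odd part of $R_i$ is $\frac12\zeta_i^\top x$, so $\|\zeta_i\|\le2\|R_i\|$. Since ReLU is 1-Lipschitz, the function

$$
\widetilde R_i=\sigma_{\lambda_iu-P_iw}+P_i\sigma_w-\lambda_i\sigma_u
$$

has norm at most $3\|R_i\|$. On the wedge $\{0<\hat w^\top x<-u^\top x\}$, its first and last terms vanish. This wedge has angle $\psi/2$ and borders $w^\perp$. Therefore

$$
9\|R_i\|^2\ge\frac{P_i^2\|w\|^2}{\pi}\int_0^{\psi/2}\sin^2t\,dt\ge cP_i^2\psi^3 . \tag{C.2}
$$

Since $z_i-\lambda_iu=\zeta_i-P_iw$, we have $\|\xi\|^2\le C(\|R\|^2+\|P\|^2+\|\nu\|^2)$. Together with (A.2) and (C.2), this gives $E-E^*\ge c\psi^3\|\xi\|^2$.

The component of $z_i$ orthogonal to $u$ has norm at most $C(\|R_i\|+|P_i|\psi)$. For $\theta_i=\angle(z_i,u)$, inequality (C.2) then gives

$$
\theta_i^3\le C\big(\|R_i\|^3+|P_i|^3\psi^3\big)\le Cr_0\|R_i\|^2 . \tag{C.3}
$$

This proves the angle bound.

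Now let $G_i=\lambda_i(\sigma_u-\mathbf 1_{\{z_i^\top x>0\}}u^\top x)$. The derivative of $R_i$ in the direction $\xi$ is $R_i+G_i$. The function $G_i$ equals $\lambda_i|u^\top x|$ on two wedges of angle $\theta_i$ bordering $u^\perp$, and it vanishes elsewhere. Thus $\|G_i\|^2\le C\theta_i^3$. By (C.3), reducing $r_0$ ensures $\|BG\|\le\frac12\|BR\|$. Differentiating (A.2) yields

$$
\langle\nabla_XE,\xi\rangle=\langle BR,BR+BG\rangle+\tfrac12\|w\|^2\|\nu\|^2\ge E-E^* .
$$

Finally, (A.2) and Cauchy–Schwarz give $\|\nabla_XE\|\le C(\|BR\|+\|\nu\|)$. ∎

**Lemma C.2.** *Let $D\ge1$. In $\mathcal T$, gradient flow satisfies, almost everywhere,*

$$
\|\xi\|'\le-c\psi^3\|\xi\|+C\|Y'\|,\qquad E'\le-\varepsilon\|\nabla E\|^2 .
$$

*There is $h_0>0$ such that each gradient step from $\mathcal T$ with $h\le h_0$ satisfies*

$$
\|\xi_+\|\le(1-ch\psi^3)\|\xi\|+C\|Y_+-Y\|,\qquad E_+\le E-\tfrac12h\varepsilon\|\nabla E\|^2,
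$$

*where the subscript $+$ denotes the next iterate.*

*Proof.* On a compact neighborhood of $\mathcal T$, the gradient $\nabla E$ is bounded and Lipschitz, and $X^*$ is Lipschitz. The flow inequalities follow from (A.1) and (C.1).

For small $h_0$, the whole segment of a gradient step stays in this neighborhood. After reducing $h_0$, inequality (C.1) gives

$$
\|\xi-h\nabla_XE\|^2\le\|\xi\|^2-(2h-Ch^2)(E-E^*)\le(1-ch\psi^3)\|\xi\|^2 .
$$

Taking square roots and adding $\|X^*(Y_+)-X^*(Y)\|$ proves the first bound. The Lipschitz bound on $\nabla E$ gives $E_+\le E-\frac h2(\|\nabla_XE\|^2+\varepsilon\|\nabla_YE\|^2)$, which implies the second. ∎

### C.2 Proof of Theorem 3.2

We treat both algorithms together. For gradient descent, $\tau$ ranges over multiples of $h$, and integrals denote the corresponding sums. Each stopped estimate includes the first exit iterate.

**The fast phase.** By Proposition B.4, the frozen flow stays within $r_0/4$ of $X^*(Y_0)$ after a fixed time. On bounded time intervals, Gronwall's inequality and the Euler error bound keep the actual trajectory within $C(h+\varepsilon)$ of the frozen one. For small $h_0$ and large $D$, there is thus a time $\tau_1\le C$ with

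$$
\|\xi(\tau_1)\|\le r_0/2,\qquad \sup_{\tau\le\tau_1}\|Y(\tau)-Y_0\|\le C\varepsilon .
$$

The value $h_0$ is now fixed for the rest of the proof.

**The slow phase.** Fix $S>0$, and let $\psi_S>0$ be the input angle of $Y^\circ(S)$. On $[\tau_1,S/\varepsilon]$, stop if the state leaves $\mathcal T$ or if $\psi<\psi_S/2$. The speed of $Y$ is at most $C\varepsilon$, so Lemma C.2 gives

$$
\|\xi(\tau)\|\le\tfrac12r_0e^{-c_S(\tau-\tau_1)}+C_S\varepsilon . \tag{C.4}
$$

By Lemma A.1, $\nabla_YE=\nabla E^*(Y)+O(\|\xi\|)$. In the time $\bar t=\varepsilon\tau$, the variable $Y$ therefore follows the slow flow, or its Euler scheme with step $h\varepsilon$, with an additional forcing term. By (C.4), the norm of this term has integral at most $C_S\varepsilon$. Gronwall's inequality yields

$$
\|Y(\tau)-Y^\circ(\varepsilon\tau)\|\le C_S\varepsilon . \tag{C.5}
$$

For large $D$, these two estimates exclude every stopping condition. Let $\tau_2$ be the last time not exceeding $S/\varepsilon$. As $D\to\infty$, we have $\xi(\tau_2)\to0$ and $Y(\tau_2)\to Y^\circ(S)$, uniformly in $h$.

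**All later times.** We use the following form of the Łojasiewicz inequality (Bolte et al., 2007, Theorem 3.1). If a function $E$ is $C^1$ and subanalytic near a critical point at which it vanishes, then there are $c>0$ and $\mu\in(0,1)$ such that

$$
\|\nabla E\|\ge c|E|^{1-\mu} \tag{C.6}
$$

in a neighborhood of that point. This applies at the zero-loss point $(X^*(\bar Y),\bar Y)$. Indeed, near that point $E$ is $C^1$ and is a composition of semialgebraic maps and the globally subanalytic function $\arccos:[-1,1]\to[0,\pi]$.

Put $W=\|Y-\bar Y\|+\|\xi\|$. Take any $\eta>0$ small enough that $\{W\le\eta\}$ lies in $\mathcal T$ and in the neighborhood where (C.6) holds. Suppose that $W(\tau_2)<\eta$, and follow the trajectory until its first exit from this set.

While $E>0$, Lemma C.2 and (C.6) give $-(E^\mu)'\ge c\varepsilon\|\nabla E\|$ for the flow. For gradient descent, concavity of $t\mapsto t^\mu$ gives $E^\mu-E_+^\mu\ge ch\varepsilon\|\nabla E\|$. A state with $E=0$ is stationary. In all cases,

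$$
\varepsilon\int_{\tau_2}^{\tau}\|\nabla E\|\le CE(\tau_2)^\mu . \tag{C.7}
$$

The left side bounds the length of the path of $Y$. By Lemma C.2, the increase of $\|\xi\|$ is at most a constant times that length, however small $\psi$ becomes. Hence

$$
W(\tau)\le W(\tau_2)+CE(\tau_2)^\mu,
$$

where $C$ is independent of $S$. Choosing first $S$ and then $D$ large makes the right side smaller than $\eta$, so there is no exit.

By (C.7), the entire trajectory has finite length and converges to a critical point. Its loss is zero by (C.6). Since $\eta$ was arbitrary, this endpoint tends to $(X^*(\bar Y),\bar Y)$ as $D\to\infty$, uniformly in $h$.

**The endpoint.** We have $c_i=\|z_i\|b_i$ for $i\ge1$, and $c_0=\|w\|p$. At $(X^*(\bar Y),\bar Y)$, these vectors equal $\lambda_ib_i$ and $2g(\psi)v_\perp$. The latter equals $v_\perp$, because either $\psi=0$ or $v_\perp=0$ there. The stated limits follow from (A.3).

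At the endpoint for finite $D$, we have $E=E^*=0$. Lemma C.1 gives $s_i^\infty=u$ and $c_i^\infty\neq0$ for $i\ge1$.

- If $\Gamma>1$, then (A.3) shows that the endpoint has $\psi>0$ for large $D$. Now $E^*=0$ forces $v_\perp=0$, and (C.1) forces $\xi=0$. Thus $p=p^*=0$.
- If $\Gamma<1$, the endpoint has $v_\perp\ne0$ and $c_0\ne0$ for large $D$. Then $E^*=0$ forces $\psi=0$.

**The learning time.** We have $E\ge E^*(Y)$ throughout, and $E\le E^*(Y)+C\|\xi\|^2$ in $\mathcal T$. If $\alpha=0$, then $E^*(Y^\circ)=0$, and (C.4) and (C.5) show that the loss falls below any fixed $\ell>0$ at a bounded value of $\tau=Dt$.

If $\alpha>0$, let $\bar t_\ell>0$ be the unique solution of $E^*(Y^\circ(\bar t_\ell))=\ell$, which exists by Lemma A.2. Since $t/D=\varepsilon\tau$, the same estimates with $S>\bar t_\ell$ give $T_\ell/D\to\bar t_\ell$. ∎

### C.3 Duplicate and random initializations

*Proof of Theorem 3.1.* Identical students remain identical under either algorithm. Replace $M$ copies of $(a,w)$ by the single student $(\sqrt M\,a,\sqrt M\,w)$. The predictor is unchanged, and the gradient for the new student is $\sqrt M$ times the gradient for one copy. The replacement therefore commutes with training. It multiplies both the coefficient and the imbalance by $M$. Merging students $2,\dots,m$ in this way reduces the claim to Theorem 3.2 with $k=1$, $\rho=m-1$, and $s_1=s_0$. ∎

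*Proof of Corollary 3.3.* The hypotheses of Theorem 3.2 hold almost surely, so $q=\min\{1,e^{\rho J(\phi)}\cos\alpha\}$. As $n,d\to\infty$, we have $\sqrt n\cos\alpha\Rightarrow|Z|$ and $\phi\to\pi/2$ in probability. This gives the first claim. For $\rho=A\log n$, the ratio $\log\Gamma/\log n$ converges in probability to $AJ(\pi/2)-\frac12$, which gives the second. ∎

## D The lower bound for arbitrary gauges

*Proof of Theorem 3.4.* The energy identity and Cauchy–Schwarz give the standard displacement bound

$$
\|\Theta(t)-\Theta(0)\|^2\le t\int_0^t\|\dot\Theta\|^2\le t\,\mathcal L_0 .
$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the complement of $\operatorname{span}\{a_i(0)\}_{i\in I}$. Let $Q$ be the orthogonal projection of scalar $L^2$ onto the complement of $\operatorname{span}\{\sigma_{w_i(0)}\}_{i\in I}$. Then $\Pi\otimes Q$ is an orthogonal projection, $\|(\Pi\otimes Q)f_\star\|=\Delta_I$, and

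$$
(\Pi\otimes Q)f_I(t)=\sum_{i\in I}\Pi\big(a_i(t)-a_i(0)\big)\,Q\big(\sigma_{w_i(t)}-\sigma_{w_i(0)}\big).
$$

The norm of this sum is at most

$$
\sum_{i\in I}\|a_i(t)-a_i(0)\|\,\|w_i(t)-w_i(0)\|\le\tfrac12\|\Theta(t)-\Theta(0)\|^2\le\tfrac12t\,\mathcal L_0 .
$$

The triangle inequality proves (6).

For the second assertion, consider a fixed subspace of dimension $j\le k$ in $\mathbb R^N$. A uniform unit vector has squared projection at least $1/2$ on it with probability $\Pr(\chi_j^2\ge\chi_{N-j}^2)$, where the two chi-square variables are independent. Markov's inequality for $\exp((\chi_j^2-\chi_{N-j}^2)/4)$ bounds this probability by

$$
2^{j/2}(2/3)^{(N-j)/2}\le3^{k/2}(2/3)^{N/2}.
$$

There are at most $m^k$ nonempty sets $I$ with $|I|\le k$. With the stated probability, both $v$ and $u$ therefore have squared projection at most $1/2$ on the corresponding spans of initial coefficients and directions, for every such $I$.

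On this event, fix $I$ and let $U=\operatorname{span}\{s_i(0)\}_{i\in I}$. Every feature $\sigma_{s_i(0)}$ with $i\in I$ depends only on the projection $x_U$. Let $\tilde x$ be a standard Gaussian vector with the same projection on $U$ and an independent orthogonal component. The correlation of $u^\top x$ and $u^\top\tilde x$ is $\|u_U\|^2\le1/2$, so

$$
\big\|\mathbb E[\sigma_u\mid x_U]\big\|^2=\mathbb E[\sigma_u(x)\sigma_u(\tilde x)]\le g(\pi/3)<0.31 .
$$

The squared distance from $\sigma_u$ to any function of $x_U$ thus exceeds $0.19$. It follows that $\Delta_I^2>0.095$, and hence $\Delta_I>0.3$. By (6), an error of at most $0.1$ requires $t\ge0.4/\mathcal L_0$. ∎
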